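# A Wide Neighborhood Primal-dual Algorithm with a Dimension-free Iteration Bound for Linear Optimization with Few Relaxed Primal and Dual Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the dimension disappears from the iteration bound of interior-point methods when a small fraction of the primal and dual inequalities may be relaxed. Our algorithm uses the Darvay–Takács neighborhood with a width parameter proportional to the number n of variables, and it solves one Newton system per iteration. It starts from a strictly feasible point whose complementarity products are at least γ times their mean. After $O(\delta^{-1}\log^2(2/(\gamma\epsilon)))$ iterations, it has reduced the duality gap by the factor ε for a problem that differs from the given one in at most δn lower bounds and cost coefficients. The sizes of these changes are not bounded. The same result holds for semidefinite optimization, with changes of total rank at most δn. Conversely, for δ ≤ 1/8, ε ≤ 1/4 and large n, every deterministic method that accesses the constraints only through Newton systems needs $\Omega(\delta^{-1}\log(1/\epsilon))$ of them for this task in linear optimization.

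***Keywords**: Linear optimization, Interior-point methods, Wide neighborhood, Dimension-free complexity, Lower bounds.*

## 1. Introduction

The number of iterations that interior-point methods (IPMs) need for linear optimization (LO) depends very little on the dimension in practice [11]. The classical worst-case bound, on the other hand, is $O(\sqrt n\log(1/\epsilon))$; see Renegar [20] and Mizuno et al. [17]. Todd and Ye [21] showed that a class of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations. Lee and Sidford [15] replaced n by the rank of the constraint matrix, up to logarithmic factors. Recently, Jiang et al. [14] obtained $O(\log(n/\epsilon))$ iterations of a different kind, each of which forms a full projection matrix and solves a nonlinear equation by randomized coordinate steps.

Wide neighborhoods are meant to bring the theory closer to practice. Ai and Zhang [2] attained the classical bound in a wide neighborhood. Darvay and Takács [9] introduced a neighborhood $\mathcal W(\tau,\beta)$ based on Darvay's square-root transformation [8], and Abedi and Kheirfam [1] gave a predictor-corrector algorithm in it. Their algorithm takes between 8 and 20 iterations on eighteen Netlib problems, although its guaranteed step size is only of order $\sqrt{\beta\tau/n}$.

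This formula suggests taking β proportional to n, which would make the step size independent of the dimension. The obstacle is positivity, because a step in such a neighborhood can push some coordinates out of the orthant. We show that there are few such coordinates and that their inequalities can be relaxed as they appear. Our results are as follows.

- From any strictly feasible point with $x_i^0s_i^0\ge\gamma\,(x^0)^Ts^0/n$ for all i, we compute with $O(\delta^{-1}\log^2(2/(\gamma\epsilon)))$ Newton systems a *(δ, ε)-solution*. Such a point satisfies all primal and dual equations and has at most δn negative entries. Its positive parts have an inner product of at most ε times the initial gap (Theorem 1).
- From a point on the central path, and for ε ≤ 1/3, a variant needs only $\lceil4\delta^{-1}\ln^2(1/\epsilon)\rceil$ systems and also gives $x_is_i\le\epsilon x_i^0s_i^0$ for every i (Theorem 2).
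- The first result extends to semidefinite optimization (SDO), with rank in place of the number of entries (Theorem 3).
- For δ ≤ 1/8, ε ≤ 1/4 and large n, every deterministic method that sees the constraints only through Newton systems needs $\Omega(\delta^{-1}\log(1/\epsilon))$ of them to find a (δ, ε)-solution, even from the central path (Theorem 4). The method may use arbitrary positive diagonal scalings, right-hand sides and combinations of earlier directions.

In this model, the dependence on δ is therefore optimal, and the dependence on ε is optimal up to one logarithmic factor. The upper bounds assume nothing about the structure or conditioning of the constraint matrix. They are backward-error statements: a problem with few altered data is solved to high accuracy. We do not claim that its solution or optimal value is close to that of the original problem.

Several ingredients have precedents. Targets in the space of the vectors $\sqrt{xs}$ come from Jansen et al. [13] and Darvay [7], and the one-sided corrector follows [2, 9]. Shifted bounds were used by Freund [10] and by Cartis and Yan [4]. Christiano et al. [5] and Mądry [16] accelerated flow algorithms by removing or perturbing the few arcs on which an electrical flow is large. Random sampling, as in Clarkson [6], also gives points with few violated constraints, but it requires solving a subproblem with all the variables. We are not aware of an earlier published bound on the number of Newton systems that is independent of both dimensions for the task considered here.

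Sect. 2 describes the problem and the solution concept. Sect. 3 presents the algorithm, and Sect. 4 analyzes it. Sect. 5 treats SDO, Sect. 6 proves the lower bound, and Sect. 7 concludes.

Products, quotients, square roots and absolute values of vectors are componentwise. We write e for the all-one vector, $u^+=\max\{u,0\}$, and $\|\cdot\|$ for the Euclidean norm. All computations are in exact real arithmetic.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$(P)\quad\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F^0$ be the set of feasible triples with $x,s>0$. For such a triple, put $\mu=x^Ts/n$ and $v=\sqrt{xs}$. The central path consists of the triples with $xs=\mu e$. The Darvay–Takács neighborhood is

$$\mathcal W(\tau,\beta)=\{(x,y,s)\in\mathcal F^0:\ \|(\sqrt{\tau\mu}\,e-v)^+\|\le\sqrt{\beta\tau\mu}\}.$$

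In [1, 9] one has β < 1, whereas we allow any β > 0.

We assume that $(x^0,y^0,s^0)\in\mathcal F^0$ is given, and we put $\gamma=\min_i x_i^0s_i^0/\mu^0$. A starting point in $\mathcal W(\tau,\beta)$ with β < 1 has $\gamma\ge\tau(1-\sqrt\beta)^2$, a bound independent of n.

**Definition 1.** A triple $(x,y,s)$ is a *(δ, ε)-solution* if

$$Ax=b,\qquad A^Ty+s=c,\qquad (x^+)^Ts^+\le\epsilon\,(x^0)^Ts^0,$$

and at most δn of the 2n entries of x and s are negative.

**Proposition 1.** Let $(x,y,s)$ be a (δ, ε)-solution, and let $p=(-x)^+$ and $q=(-s)^+$. Then x is feasible, and optimal to within $\epsilon(x^0)^Ts^0$, for

$$\min\{(c+q)^Tu:\ Au=b,\ u\ge-p\}.\tag{1}$$

This problem differs from (P) in at most δn lower bounds and cost coefficients.

**Proof.** Clearly x is feasible. For every feasible u,

$$(c+q)^T(x-u)=(s+q)^T\big((x+p)-(u+p)\big)\le(s^+)^Tx^+.\qquad\square$$

## 3. Primal-dual algorithm with relaxations

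The algorithm maintains a triple with $Ax=b$ and $A^Ty+s=c$, together with shifts $p,q\ge0$ such that

$$\tilde x=x+p>0,\qquad \tilde s=s+q>0.$$

Thus $(\tilde x,y,\tilde s)$ is strictly feasible for the problem with data $(A,\,b+Ap,\,c+q)$. We now write $v=\sqrt{\tilde x\tilde s}$. The algorithm also maintains a level ρ > 0, which plays the role of $\sqrt{\tau\mu}$. A prime marks the value of a quantity after an iteration.

Given $\alpha\in[0,1)$ and a new level ρ′, we choose the target

$$w=(1-\alpha)v+g,\qquad g=\big(\rho'e-(1-\alpha)v\big)^+,\tag{2}$$

so that $w\ge\rho'e$. Darvay's direction toward w solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \tilde s\Delta x+\tilde x\Delta s=2v(w-v).\tag{3}$$

The right-hand side is the sum of the predictor term $-2\alpha\tilde x\tilde s$ and the nonnegative corrector term $2vg$. Put

$$d=\sqrt{\tilde x/\tilde s},\qquad z=\tfrac12(\Delta x/d-d\Delta s).$$

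Write $z=z^L+z^S$, where $z^L$ contains the entries with $|z_i|>\rho'/4$ and $z^S$ contains the others. We take the full step and relax only at the large entries:

$$(x',y',s')=(x,y,s)+(\Delta x,\Delta y,\Delta s),\qquad p'=p+d\,(-z^L)^+,\qquad q'=q+(z^L)^+/d.\tag{4}$$

---

**Algorithm 1**

**Input:** $\delta,\epsilon\in(0,1)$ and $(x^0,y^0,s^0)\in\mathcal F^0$.

Set $L=\ln(256/(\gamma\epsilon))$, $\theta=\delta/(2^{19}L)$, $p=q=0$ and $\rho=\sqrt{\gamma\mu^0}$.

**While** $\tilde x^T\tilde s>\epsilon(x^0)^Ts^0$:

1. If $\|v\|>16\rho\sqrt n$, set $\alpha=0$ and $\rho'=(1+\theta)\rho$ (*centering step*). Otherwise, set $\alpha=8\theta$ and $\rho'=(1-\theta)\rho$ (*predictor-corrector step*).
2. Compute w by (2) and solve (3).
3. Update the iterate and the shifts by (4), and set $\rho:=\rho'$.

**Output:** $(x,y,s)$.

---

## 4. Analysis of the algorithm

We put $\sigma=\rho\sqrt n$ and $\sigma'=\rho'\sqrt n$. Each nonzero entry of $z^L$ changes exactly one entry of $(p,q)$, and we call it a *relaxation*. The lemmas below hold for every $0<\theta\le1/100$.

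The first lemma requires no smallness assumption on the step.

**Lemma 1.** Let $D=\|w-v\|$. Then:

1. $\tilde x',\tilde s'>0$;
2. $\|(\rho'e-v')^+\|\le D/7$;
3. $\|v'\|\le\|w\|+D/2$;
4. the iteration makes at most $16D^2/\rho'^2$ relaxations.

**Proof.** By (3), we have $\Delta x/d+d\Delta s=2(w-v)$ and $\Delta x^T\Delta s=0$. Hence

$$\|z\|^2=D^2-\Delta x^T\Delta s\le D^2,\tag{5}$$

which proves part 4. Since $\tilde x/d=d\tilde s=v$, the update (4) gives

$$\tilde x'/d=w+z^S+(z^L)^+,\qquad d\tilde s'=w-z^S+(-z^L)^+.\tag{6}$$

These vectors are at least $\rho'e+z^S$ and $\rho'e-z^S$, respectively. This proves part 1 and shows that $v_i'^2\ge\rho'^2-(z_i^S)^2$. For $|t|\le\rho'/4$,

$$\rho'-\sqrt{\rho'^2-t^2}=\frac{t^2}{\rho'+\sqrt{\rho'^2-t^2}}\le\frac{|t|}{4+\sqrt{15}}\le\frac{|t|}{7}.$$

Together with (5), this proves part 2.

The vectors $z^S$, $(z^L)^+$ and $(-z^L)^+$ are mutually orthogonal. Therefore, (6) gives

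$$\|v'\|^2=\|w\|^2-\|z^S\|^2+w^T|z^L|\le\|w\|^2+\|w\|D,\tag{7}$$

and part 3 follows. □

### 4.1. Analysis of the centering step

**Lemma 2.** Suppose that $\|(\rho e-v)^+\|\le\theta\sigma$. Then a centering step makes at most $64\theta^2n$ relaxations, and

$$\|(\rho'e-v')^+\|\le\theta\sigma',\qquad \|v'\|-3\sigma'\le\|v\|-3\sigma.$$

**Proof.** Here $w=v+g$ and $0\le g\le(\rho e-v)^++\theta\rho e$. Thus $D=\|g\|\le2\theta\sigma$. Parts 2 and 4 of Lemma 1 give the first two claims. Part 3 gives

$$\|v'\|\le\|v\|+3\theta\sigma=\|v\|+3(\sigma'-\sigma).\qquad\square$$

### 4.2. Analysis of the predictor-corrector step

**Lemma 3.** Suppose that

$$\|(\rho e-v)^+\|\le25\theta\sigma,\qquad \|v\|\le16\sigma.\tag{8}$$

Then a predictor-corrector step preserves (8) and makes at most $2^{19}\theta^2n$ relaxations.

**Proof.** We have

$$\rho'e-(1-\alpha)v=(1-8\theta)(\rho e-v)+7\theta\rho e,$$

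so $\|g\|\le32\theta\sigma$. Consequently,

$$D\le8\theta\|v\|+\|g\|\le160\theta\sigma,\qquad \|w\|\le(1-8\theta)\|v\|+\|g\|\le(16-96\theta)\sigma.$$

Lemma 1 now gives

$$\|v'\|\le(16-16\theta)\sigma=16\sigma',\qquad \|(\rho'e-v')^+\|\le\tfrac{160}{7}\theta\sigma\le25\theta\sigma'.$$

The number of relaxations is at most $16\cdot160^2\theta^2n/(1-\theta)^2\le2^{19}\theta^2n$. □

**Remark 1.** Let $\tau=1/256$ and $\tilde\mu=\tilde x^T\tilde s/n$. Under (8), the ratio $t=\sqrt{\tau\tilde\mu}/\rho$ is at most 1, so $(t\rho e-v)^+\le t(\rho e-v)^+$. Hence $(\tilde x,y,\tilde s)$ lies in the neighborhood $\mathcal W(\tau,\beta)$ of the relaxed problem, with $\beta=625\theta^2n$. The predictor step size is $\alpha=\frac8{25}\sqrt{\beta/n}$, which has the same form as in [1].

**Theorem 1.** Let $\delta,\epsilon\in(0,1)$. From any strictly feasible starting point, Algorithm 1 returns a (δ, ε)-solution after at most

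$$\frac{2^{19}}{\delta}\ln^2\frac{256}{\gamma\epsilon}$$

iterations. Each iteration solves one Newton system with one right-hand side.

**Proof.** Initially, $(\rho e-v)^+=0$ and $\sigma=\sqrt\gamma\,\|v^0\|$. By Lemma 2, throughout the initial run of centering steps,

$$\|(\rho e-v)^+\|\le\theta\sigma,\qquad \|v\|\le\|v^0\|+3\sigma.$$

A step of this run is taken only if $16\sigma<\|v\|$, which forces $\sigma<\|v^0\|/13$. Thus the run, possibly empty, ends with $\sigma\le\|v^0\|$. Its length k satisfies $(1+\theta)^k\le\gamma^{-1/2}$, so $k\le\theta^{-1}\ln(1/\gamma)$.

If the algorithm has not yet stopped, (8) now holds. By Lemma 3, all later steps are predictor-corrector steps. After j of them,

$$\tilde x^T\tilde s\le256\sigma^2\le256(1-\theta)^{2j}(x^0)^Ts^0.$$

Hence there are at most $\lceil\ln(256/\epsilon)/(2\theta)\rceil\le\theta^{-1}\ln(256/\epsilon)$ such steps. The total number of iterations is at most $L/\theta=2^{19}L^2/\delta$.

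The total number of relaxations is at most $2^{19}\theta^2n\cdot L/\theta=\delta n$. An entry of x or s can be negative only if the corresponding shift is positive. Finally, $x^+\le\tilde x$ and $s^+\le\tilde s$, so the output satisfies Definition 1. □

**Remark 2.** With $\theta=2^{-10}/\sqrt n$, the bound on the number of relaxations per iteration is below one. Algorithm 1 then solves the original problem in $O(\sqrt n\,L)$ iterations.

**Remark 3.** Inequality (5) needs only $\Delta x^T\Delta s\ge0$. Theorem 1 therefore also holds for monotone linear complementarity problems with a strictly feasible starting point. The first two equations of (3) are replaced by $\Delta s=M\Delta x$, where M is the positive semidefinite matrix of the problem.

### 4.3. A variant with componentwise bounds

Instead of shifting a coordinate, one can stop updating its scaling. This controls every product $x_is_i$ and gives a much smaller constant. The exceptional indices are then measured by their share of the initial gap.

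**Theorem 2.** Let $0<\delta<1$ and $0<\epsilon\le1/3$. From any strictly feasible starting point, $\lceil4\delta^{-1}\ln^2(1/\epsilon)\rceil$ Newton systems suffice to compute $(x,y,s)$ and an index set E such that $Ax=b$, $A^Ty+s=c$, and:

1. $x_is_i\le\epsilon x_i^0s_i^0$ and $\max\{x_i,s_i\}>0$ for every i;
2. $x_i,s_i>0$ for $i\notin E$;
3. $\sum_{i\in E}x_i^0s_i^0\le\delta(x^0)^Ts^0$.

In particular, $c^Tx-b^Ty\le\epsilon(x^0)^Ts^0$. If the starting point is on the central path, the output is a (δ, ε)-solution.

**Proof.** In this proof, put $L=\ln(1/\epsilon)\ge1$ and $\theta=\delta/(8L)\le1/8$. Start with $w=\sqrt{x^0s^0}$, $d=\sqrt{x^0/s^0}$ and $E=\emptyset$.

In each iteration, set $w'=(1-\theta)w$ and solve the Newton system

$$Ax'=b,\qquad A^Ty'+s'=c,\qquad x'/d+ds'=2w'.\tag{9}$$

Let $z=\frac12\big((x'-x)/d-d(s'-s)\big)$. Add to E all indices with $|z_i|>w_i'/2$. Set $d_i'=\sqrt{x_i'/s_i'}$ outside the enlarged set E, and $d_i'=d_i$ inside it.

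For an index that was outside E before the step, we have $x_i/d_i=d_is_i$. Therefore

$$x_i'/d_i=w_i'+z_i,\qquad d_is_i'=w_i'-z_i.$$

Both numbers are positive if the index stays outside E. Hence the update is well defined, and part 2 holds.

Let $u=(x/d+ds)/2$. We claim that $w-u\ge0$ and $\|w-u\|\le\theta\|w\|$ at all times. Initially, $u=w$. If the claim holds before a step, then $w'-u$ is the difference of the nonnegative vectors $w-u$ and $\theta w$. By orthogonality of the primal and dual steps,

$$\|z\|^2=\|w'-u\|^2\le2\theta^2\|w\|^2.$$

After the step, $u_i'=w_i'$ on E. Outside E, we have $u_i'=\sqrt{w_i'^2-z_i^2}$, so $0\le w_i'-u_i'\le|z_i|/3$. Thus $\|w'-u'\|\le\frac{\sqrt2}{3}\theta\|w\|\le\theta\|w'\|$, which proves the claim.

The indices added to E in one step satisfy

$$\sum w_i'^2\le4\|z\|^2\le11\theta^2\|w'\|^2.$$

Since w′ is a multiple of $\sqrt{x^0s^0}$, they carry at most the fraction $11\theta^2$ of the initial gap. We take $K=\lceil4L^2/\delta\rceil\le5L^2/\delta$ steps. Then $11\theta^2K\le\delta$, which proves part 3.

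Finally, the last equation of (9) shows that $\max\{x_i',s_i'\}>0$ and $x_i's_i'\le w_i'^2$ for every i. As $(1-\theta)^{2K}\le\epsilon$, part 1 follows. □

## 5. Extension to semidefinite optimization

Let $\mathcal A$ be a surjective linear map from the symmetric $n\times n$ matrices to $\mathbb R^m$. The primal and dual constraints are

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X,S\succeq0.$$

For a strictly feasible starting point, put $\mu^0=\operatorname{tr}(X^0S^0)/n$ and $\gamma=\lambda_{\min}(X^0S^0)/\mu^0$.

**Theorem 3.** Let $\delta,\epsilon\in(0,1)$. From any strictly feasible starting point, at most $2^{19}\delta^{-1}\ln^2(256/(\gamma\epsilon))$ Newton systems suffice to compute $(X,y,S)$ and $E_X,E_S\succeq0$ such that

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X+E_X\succ0,\qquad S+E_S\succ0,$$

$$\operatorname{tr}\big((X+E_X)(S+E_S)\big)\le\epsilon\operatorname{tr}(X^0S^0),\qquad \operatorname{rank}E_X+\operatorname{rank}E_S\le\delta n.$$

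**Proof.** Start with $E_X=E_S=0$, and write $\tilde X=X+E_X$ and $\tilde S=S+E_S$. Diagonalize $\tilde X^{1/2}\tilde S\tilde X^{1/2}=OV^2O^T$, with O orthogonal and $V=\operatorname{diag}(v)\succ0$. The matrix $G=\tilde X^{1/2}OV^{-1/2}$ gives the Nesterov–Todd scaling [19]:

$$G^{-1}\tilde XG^{-T}=G^T\tilde SG=V.$$

Choose α, ρ′ and w from v as in Algorithm 1, and let $W=\operatorname{diag}(w)$. With $D_X=G^{-1}\Delta XG^{-T}$ and $D_S=G^T\Delta SG$, solve

$$\mathcal A\Delta X=0,\qquad \mathcal A^*\Delta y+\Delta S=0,\qquad D_X+D_S=2(W-V).$$

This is an orthogonal decomposition of $2(W-V)$. Hence $Z=(D_X-D_S)/2$ has Frobenius norm $D=\|w-v\|$.

Split $Z=Z^L+Z^S$ spectrally, placing in $Z^L$ the eigenvalues of absolute value above ρ′/4. Take the full step and set

$$E_X'=E_X+G(-Z^L)^+G^T,\qquad E_S'=E_S+G^{-T}(Z^L)^+G^{-1},$$

where the positive parts are spectral.

We verify Lemma 1. The sum of the ranks grows by at most $\operatorname{rank}Z^L\le16D^2/\rho'^2$, which is part 4. The new scaled matrices are

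$$\hat X=W+Z^S+(Z^L)^+\succeq\rho'I+Z^S\succ0,$$

$$\hat S=W-Z^S+(-Z^L)^+\succeq\rho'I-Z^S\succ0,$$

which gives part 1.

For positive definite $M_1,M_2$, the product $M_1M_2$ is similar to both $M_2^{1/2}M_1M_2^{1/2}$ and $M_1^{1/2}M_2M_1^{1/2}$. Its ordered eigenvalues are therefore monotone in each factor. The numbers $v_i'^2$ are the eigenvalues of $\hat X\hat S$, so after ordering they dominate those of $\rho'^2I-(Z^S)^2$. Part 2 follows as before.

The matrices $Z^S$, $(Z^L)^+$ and $(-Z^L)^+$ are mutually orthogonal. Thus (7) holds with the trace inner product, which gives part 3.

Lemmas 2 and 3, and the counts of iterations and relaxations in Theorem 1, use only (2) and Lemma 1. They apply unchanged. □

## 6. A lower bound

We consider instances with $\mathcal L=\ker A$ of dimension $\lfloor n/2\rfloor$, $b=Ae$ and $c=e$. The starting point $(e,0,e)$ is on the central path, and the equations say that $x\in e+\mathcal L$ and $s\in e+\mathcal L^\perp$.

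**Definition 2.** A *black-box method* is a deterministic method that knows n, δ and ε and learns about $\mathcal L$ only through queries. A query is a pair of vectors $d>0$ and r. Its answer is the unique pair

$$(\Delta x,\Delta s)\in\mathcal L\times\mathcal L^\perp\quad\text{with}\quad\Delta x/d+d\Delta s=r.$$

The queries and the final output $(x,s)$ may depend on earlier answers in any way.

The methods of Theorems 1 and 2 are of this kind. We use a resisting oracle in the sense of Nemirovski and Yudin [18]. In each answer, it places large entries on a few new coordinates and then freezes these coordinates. Any substantial use of that answer leaves some of them permanently negative.

### 6.1. Analysis of one coordinate

Fix integers $J\ge4$ and $N\ge2$, and put $\kappa=2^{-J-4}$. A *label* has a kind, which is 0, x or s, and a value ξ. We use the following distribution π on a finite set Λ of labels.

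- For $j=3,\dots,J$, each of the four labels with kind x or s and value $\pm2^j$ has probability $\kappa2^{-j}$.
- The $2N+1$ labels with kind 0 and values $k/N$, $k=-N,\dots,N$, share the remaining probability equally.

The kinds x and s together have probability less than κ. Moreover,

$$\mathbb E_\pi\xi=0,\qquad \mathbb E_\pi\xi^2\le\frac{N+1}{3N}+4\kappa\,2^{J+1}\le1.\tag{10}$$

For real a and h and a label with value ξ, put $a'=a+h(1+\xi)$. We define two functions of the label. The *violation* $\varphi_{a,h}$ is 1 if the kind is x and $a'<0$, and it is 0 otherwise. The *loss* $\ell_{a,h}$ is 0 on the kinds x and s. On the kind 0 it is defined as follows.

- If $|h|\le|a|/4$, then $\ell_{a,h}=4\zeta$, where ζ is the least element of $\{2^{1-J},2^{2-J},\dots,2^{-2}\}$ with $|h|\le\zeta|a|$.
- Otherwise, $\ell_{a,h}=1+\#\{j\in\{1,\dots,N\}:\ |a'|<2^{-j}|a|\}$.

Both functions on Λ are determined by the signs of a fixed finite list of linear forms in $(a,h)$.

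**Lemma 4.** For a label of kind 0, either $\ell_{a,h}=N+1$ or $|a'|\ge2^{-\ell_{a,h}}|a|$. Moreover,

$$\mathbb E_\pi\ell_{a,h}\le128\kappa+\frac{48}{\kappa}\,\mathbb E_\pi\varphi_{a,h}.\tag{11}$$

**Proof.** First let $|h|\le|a|/4$. For the kind 0, we have $|1+\xi|\le2$, so

$$|a'|\ge(1-2\zeta)|a|\ge2^{-4\zeta}|a|.$$

If $\zeta=2^{1-J}$, the loss is at most 128κ. Otherwise $|h|>\zeta|a|/2$. Define j by $2^{-j}=\zeta/4$, so that $4\le j\le J$. The label of kind x and value $-\operatorname{sign}(h)2^j$ gives

$$a'\le|a|-(2^j-1)|h|\le|a|-2|h|/\zeta<0.$$

Hence $\mathbb E_\pi\varphi_{a,h}\ge\kappa\zeta/4$, and (11) follows.

Now let $|h|>|a|/4$. The first claim follows from the definition of the loss. The inequality $|a'|<2^{-j}|a|$ confines ξ to an interval of length at most $2^{3-j}$. The labels of kind 0 in that interval have total probability at most $2^{2-j}+1/(2N)$. Summing over j gives $\mathbb E_\pi\ell_{a,h}\le6$.

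The label of kind x and value $-8\operatorname{sign}(h)$ gives $a'\le|a|-7|h|<0$. Thus $\mathbb E_\pi\varphi_{a,h}\ge\kappa/8$, which proves (11). □

By the symmetry of π, Lemma 4 also holds with $a'=a+h(1-\xi)$ and with the kind s in place of x. We call the resulting functions the *dual* loss and violation.

### 6.2. Two auxiliary lemmas

The next lemma assigns labels that look random while preserving finitely many equations exactly. Rounding to a vertex is a standard device; see Beck and Fiala [3].

**Lemma 5.** Fix positive integers k and C, and fix η > 0. The following holds for all sufficiently large n. Let $R\subseteq\{1,\dots,n\}$, and let $F_i:\Lambda\to\mathbb R^k$ for $i\in R$. Suppose that at most $n^C$ *tests* are given, each a family of functions $\psi_i:\Lambda\to[0,C]$, $i\in R$. Then there are distributions $\pi_i$ on Λ such that:

1. $\sum_i\mathbb E_{\pi_i}F_i=\sum_i\mathbb E_\pi F_i$;
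2. all but at most ηn of the $\pi_i$ are point masses;
3. $\big|\sum_i(\mathbb E_{\pi_i}\psi_i-\mathbb E_\pi\psi_i)\big|\le\eta n$ for every test.

**Proof.** Put $B=\lceil2k/\eta\rceil$, and split R into at most $n/B+1$ groups of size at most B. For a group of size $B_0$, consider the polytope of families $(\pi_i)$ that satisfy part 1 with the sums restricted to the group.

This polytope is defined by nonnegativity and $B_0+k$ equations. A vertex has at most $B_0+k$ nonzero entries, so at most k of its distributions are not point masses. The polytope contains $(\pi,\dots,\pi)$, so we may choose a random vertex with this mean. Do so independently for all groups.

Part 1 holds by construction, and part 2 holds because $k(n/B+1)\le\eta n$ for large n. Each group contributes a number in $[0,CB]$ to a test. By Hoeffding's inequality [12], a given test violates part 3 with probability at most

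$$2\exp\left(-\frac{2\eta^2n^2}{(n/B+1)C^2B^2}\right).$$

This is less than $n^{-C}$ for large n, and a union bound completes the proof. □

**Lemma 6.** Let U and V be orthogonal subspaces of $\mathbb R^n$, and let Θ be diagonal with entries in [0, 1]. For every r, there is $\bar r\in r+U+V$ such that $\Theta\bar r\perp V$ and $(I-\Theta)\bar r\perp U$.

**Proof.** Put $H=\Theta V+(I-\Theta)U$. We need $U+V+H^\perp=\mathbb R^n$, or equivalently $H\cap(U+V)^\perp=\{0\}$.

Suppose that $\Theta g+(I-\Theta)f$ lies in this intersection, with $f\in U$ and $g\in V$. Taking the inner product with $f+g$ and using $f^Tg=0$ gives

$$g^T\Theta g+f^T(I-\Theta)f=0.$$

Hence $\Theta g=(I-\Theta)f=0$. □

### 6.3. The resisting oracle

**Theorem 4.** Let $0<\delta\le1/8$ and $0<\epsilon\le1/4$, and let n be sufficiently large in terms of δ and ε. Every black-box method that finds a (δ, ε)-solution on all the above instances makes more than

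$$2^{-26}\,\delta^{-1}\log_2(1/\epsilon)$$

queries on some instance.

**Proof.** Put

$$\lambda=\tfrac14\log_2(1/\epsilon)\ge\tfrac12,\qquad T=\lfloor2^{-24}\lambda/\delta\rfloor.$$

Suppose that a method always succeeds within T queries. We may assume that it makes exactly T.

We will construct vectors $f_1,\dots,f_T$ and $g_1,\dots,g_T$ whose spans U and V are orthogonal, and all answers will lie in $U\times V$. The answers are then correct for every $\mathcal L$ of dimension $\lfloor n/2\rfloor$ with $U\subseteq\mathcal L\subseteq V^\perp$. For large n, these subspaces have intersection U, and their orthogonal complements have intersection V. Therefore, the output must satisfy

$$x\in e+U,\qquad s\in e+V.\tag{12}$$

If $T=0$, this gives $x=s=e$, which is not a (δ, ε)-solution. So assume $T\ge1$.

*Parameters.* Let $N=\lceil\lambda\rceil+1$, and choose J such that

$$2^{10}\delta/\lambda\le\kappa=2^{-J-4}<2^{11}\delta/\lambda.$$

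Then $\kappa T<2^{-13}$, and in particular $J\ge4$. Fix η > 0 with

$$T(1+144/\kappa)\eta\le\lambda/32,\qquad 3T\eta\le1/32.\tag{13}$$

None of these parameters depends on n.

*Answering a query.* The oracle maintains a partition of the indices into sets R, $I_x$ and $I_s$. Initially all indices are in R.

Let $(d,r)$ be query number t, and put

$$\hat U=\operatorname{span}\{f_j/d:\ j<t\},\qquad \hat V=\operatorname{span}\{dg_j:\ j<t\}.$$

These spaces are orthogonal by induction. Let Θ have the diagonal entries 0 on $I_x$, 1 on $I_s$ and 1/2 on R. Lemma 6 gives $\bar r\in r+\hat U+\hat V$ with $\Theta\bar r\perp\hat V$ and $(I-\Theta)\bar r\perp\hat U$.

We apply Lemma 5 with $k=2T+1$. The components of $F_i$ are

$$\bar r_i^2\xi^2,\qquad \bar r_i\xi f_{j,i}/d_i,\qquad \bar r_i\xi d_ig_{j,i}\qquad(j<t),$$

padded with zeros. We use the following tests.

- For every $\omega\in\mathbb R^t$, we use the families $\ell_{a_i,h_i}$ and $\varphi_{a_i,h_i}$, where
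$$a_i=1+\sum_{j<t}\omega_jf_{j,i},\qquad h_i=\omega_td_i\bar r_i/2.\tag{14}$$
- For every $\omega\in\mathbb R^t$, we use the dual losses and violations with $a_i=1+\sum_{j<t}\omega_jg_{j,i}$ and $h_i=\omega_t\bar r_i/(2d_i)$.
- We also use the indicator of the kinds x and s.

The tests for a given ω are determined by the signs of $O(n)$ affine functions of ω. An arrangement of $O(n)$ hyperplanes in $\mathbb R^t$ has $O(n^t)$ faces. So there are at most $n^{T+2}$ distinct tests for large n, and Lemma 5 applies with $C=\max\{N+1,T+2\}$.

Put $\xi_i=\mathbb E_{\pi_i}\xi$, and let $z_i=\bar r_i\xi_i/2$ on R and $z_i=0$ elsewhere. By part 1 of Lemma 5, (10) and Jensen's inequality,

$$z\perp\hat U+\hat V,\qquad \|z\|^2\le\tfrac14\sum_{i\in R}\bar r_i^2.\tag{15}$$

Choose $2T$ indices of R; we verify below that $|R|\ge n/2$ throughout. The space $\hat U+\hat V+\operatorname{span}\{z\}$ has dimension at most $2T-1$, so some nonzero vector supported on the chosen indices is orthogonal to it. Add a multiple of this vector to z so that (15) holds with equality of the norms.

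An index of R is *regular at step t* if it is not among the chosen indices and $\pi_i$ is a point mass. Such an index has a definite label. For large n, at most $2\eta n$ indices of R are irregular. Define

$$f_t=d(\Theta\bar r+z),\qquad g_t=\big((I-\Theta)\bar r-z\big)/d.$$

Then $f_t\perp g_j$ and $g_t\perp f_j$ for $j<t$. Since z is supported on R,

$$f_t^Tg_t=\tfrac14\sum_{i\in R}\bar r_i^2-\|z\|^2=0.$$

Write $r=\bar r+f/d+dg$, with f and g in the spans of the earlier $f_j$ and $g_j$, respectively. The oracle answers $(f_t+f,\ g_t+g)$, which satisfies the query equation.

By construction, $f_t$ vanishes on $I_x$ and $g_t$ vanishes on $I_s$. At a regular index,

$$f_{t,i}=\frac{d_i\bar r_i}{2}(1+\xi_i),\qquad g_{t,i}=\frac{\bar r_i}{2d_i}(1-\xi_i).\tag{16}$$

Finally, the oracle moves the regular indices of kind x to $I_x$ and those of kind s to $I_s$. By the last test, at most $(\kappa+\eta)n$ indices move. Over all steps, the number of indices that move or are ever irregular is at most

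$$T(\kappa+3\eta)n\le n/16.\tag{17}$$

In particular, $|R|\ge n/2$ throughout.

*Analysis of the output.* By (12), we can write $x=e+\sum_t\omega_tf_t$. For an index i that is regular at step t, let $\ell_{t,i}$ and $\varphi_{t,i}$ be the loss and violation at its label, with the data (14). Set both to zero for all other pairs $(t,i)$. By (16), the passage from a to a′ in Lemma 4 is exactly the passage from one partial sum of $x_i$ to the next.

If $\varphi_{t,i}=1$, then the t-th partial sum of $x_i$ is negative and i moves to $I_x$. All later $f_j$ vanish at i, so $x_i<0$. This happens at most once for each index, and hence

$$\sum_{t,i}\varphi_{t,i}\le\delta n.$$

At step t, part 3 of Lemma 5 and the bound on the number of irregular indices give

$$\sum_i\ell_{t,i}\le\sum_{i\in R}\mathbb E_\pi\ell_{a_i,h_i}+\eta n,\qquad \sum_{i\in R}\mathbb E_\pi\varphi_{a_i,h_i}\le\sum_i\varphi_{t,i}+3\eta n.$$

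We combine these inequalities with (11), sum over t and use (13):

$$\frac1n\sum_{t,i}\ell_{t,i}\le128\kappa T+\frac{48\delta}{\kappa}+T\Big(1+\frac{144}{\kappa}\Big)\eta\le\frac{\lambda}{32}+\frac{3\lambda}{64}+\frac{\lambda}{32}<\frac\lambda8.$$

Thus at most $n/8$ indices have total loss at least λ. The same argument applies to s and the dual losses.

Discard these two sets, the indices counted in (17), and the at most $n/8$ indices with a negative entry. At least $9n/16$ indices remain.

Each remaining index is regular and of kind 0 at every step. None of its losses equals $N+1$, because $N+1>\lambda$. Lemma 4 gives $|x_i|,|s_i|\ge2^{-\lambda}$, and both entries are nonnegative. Since $\epsilon\le1/4$,

$$(x^+)^Ts^+\ge\frac{9n}{16}\,2^{-2\lambda}=\frac{9n}{16}\sqrt\epsilon>\epsilon n.$$

This contradicts Definition 1. □

## 7. Conclusions

We widened the Darvay–Takács neighborhood until the step size no longer depends on n, at the price of relaxing a fraction δ of the primal and dual inequalities. From a central starting point, for δ ≤ 1/8, ε ≤ 1/4 and large n, the deterministic black-box complexity of this task lies between $\Omega(\delta^{-1}\log(1/\epsilon))$ and $O(\delta^{-1}\log^2(1/\epsilon))$ Newton systems. For every fixed accuracy, it is therefore $\Theta(1/\delta)$. The upper bound extends to monotone complementarity problems and to SDO.

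We have not closed the remaining factor $\log(1/\epsilon)$, and the lower bound does not cover randomized methods or methods that read A directly. Our algorithms need a strictly feasible point of the given problem; we do not show that a relaxed solution of a self-dual embedding yields one of the original problem. We have made no numerical experiments. Controlling the sizes of the relaxations, in addition to their number, is a natural next question.
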